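# Rank Feedback in GIFAIR-FL: A Sharp Limit on Individual Fairness

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the personalized algorithm `GIFAIR-FL-Per` of Yue, Nouiehed and Al Kontar, the ranking of the client losses sets the local learning rates, and the losses after local training set the next ranking. We ask how equal this loop can make the losses. Let $b$ be the amount by which moving from the lowest rank to the highest changes a client's loss. We prove that, with many clients and arbitrarily small noise in the reported losses, the time-averaged gap between the largest and smallest loss is at least about $b$. The bound holds for every family of smooth Lipschitz losses, convex or not, in every dimension and under partial participation. For equally sensitive clients, it follows that no regularization strength can do better than halve the gap left by plain fine-tuning of the same global model. Averaging the last $m$ rankings changes the floor to $b/m$ and the factor two to $m+1$. These constants are optimal.

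## 1. Introduction

Federated learning (FL) trains a model on data held by many devices (McMahan et al. 2017). The model often serves some devices much better than others, and a common remedy gives more weight to clients with high loss. `GIFAIR-FL` (Yue et al. 2021) does this using only the ordering of the losses. Its penalty on pairwise loss differences becomes a multiplier on each client's learning rate that is linear in the client's rank.

One detail sets this algorithm apart. To save communication, clients are ranked by their losses *after* local training. Yue et al. regard this as an approximation in their global method, and they build their personalized method around it. It creates a feedback loop. A client with a high rank takes long steps and reports a low loss. It then receives a low rank, takes short steps, and reports a high loss. The original convergence proofs treat the rank coefficients as given and do not follow this loop. We ask: *how fair can the personalized models be while the loop is running?*

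**Contribution:** We show that the loop imposes a **floor on the entropy of the distribution of client losses**. The floor bounds the discrepancy, the variance and the `GIFAIR-FL` penalty from below. It holds for **every instance** satisfying our assumptions, and for small learning rates it grows in proportion to the regularization parameter. For equally sensitive clients it gives a **sharp factor of two** on what rank weighting can gain over plain fine-tuning. We also find the **exact benefit of averaging $m$ rankings**, which is a factor of $m+1$.

**Organization:** Sec. 2 gives notation and related work. Sec. 3 states the lower bounds and their limitations. Sec. 4 gives matching instances, and Sec. 5 concludes. All proofs are in the Appendix.

## 2. Background

**Notation:** There are $K$ clients with losses $F_k:\mathbb R^n\to\mathbb R$. We study individual fairness with equal sample sizes, so each client is its own group and $p_k=1/K$. The normalized rank of client $k$ in a vector $y\in\mathbb R^K$ is
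$$u_k(y)=\frac{\#\{j:y_j<y_k\}}{K-1}\in[0,1].$$
The entropy of a density $f$ is $h(f)=-\int f\log f$.

**Brief background on `GIFAIR-FL-Per`:** Client $k$ multiplies its learning rate by $1+\lambda r_k/p_k$, where $r_k=\sum_j\operatorname{sign}(y_k-y_j)$ and $y$ lists the latest personalized losses. The parameter satisfies $0\le\lambda<\lambda_{max}=1/(K(K-1))$. Put $\beta=\lambda/\lambda_{max}$. In the absence of ties, the multiplier is $w(u_k(y))$, where
$$w(v)=1+\beta(2v-1).$$

**Defining fairness:** For a loss vector $x$, let $\mathrm{Sd}(x)$ be the standard deviation of a uniformly chosen entry, and let
$$\mathrm{Disc}(x)=\max_kx_k-\min_kx_k,\qquad \mathrm{Gini}(x)=\frac1{K^2}\sum_{i,j}|x_i-x_j|.$$
Yue et al. define fairness by variance, report discrepancies in their experiments, and penalize a multiple of $\mathrm{Gini}$. We treat all three measures together through
$$\omega(x)=\min\Big\{\mathrm{Disc}(x),\ \sqrt{2\pi e}\,\mathrm{Sd}(x),\ \tfrac{e^2}{2}\,\mathrm{Gini}(x)\Big\}.$$

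### 2.1. Literature Overview

**Fair FL and rank-weighted objectives:** Mohri et al. (2019) and Li et al. (2020) reweight clients by their losses, while Li et al. (2021) seek fairness through personalization. Fast algorithms for rank-weighted and risk-averse objectives are known (Lan and Zhang 2022, Ge and Jiang 2024). These objectives compare losses at a shared model, so the loop studied here is absent.

**Load balancing with stale ranks:** The weights $w$ are linear in rank, as in the $(1+\beta)$-choice process of Peres et al. (2015). Mitzenmacher (2000) observed that stale rankings cause overshoot. The closest lower bounds we know are those of Los and Sauerwald (2022, 2023) for allocating balls to identical bins in batches. In particular, for large batches and constant $\beta$, the gap is at least a constant times the batch load per bin.

**Oscillation and entropy:** In its simplest form (Example 1), the loop is a unit-step subgradient method. Its oscillations are related to the edge of stability (Cohen et al. 2021, Litman 2026). The energy in our proof of Theorem 2(b) is of the kind used for threshold networks (Goles and Olivos 1980) and for the rearrangement algorithm (Puccetti and Rüschendorf 2012). Our lower bound borrows the volume-growth idea behind data-rate theorems in control (Nair and Evans 2004). It also uses the method of types (Cover and Thomas 2006) and Maurey's sampling argument (Pisier 1981).

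**Features of our bound:** For clients that differ, overshoot need not occur. The loop has fixed points of arbitrarily small spread, so no argument about a single round can give a floor. We show that every trajectory of small spread is unstable, including aperiodic ones driven by a moving global model. The result covers heterogeneous nonlinear clients and has the optimal leading constant. We know of no earlier bound for rank feedback with these properties.

## 3. The Entropy Floor: A Limit on Fairness

Let $U_k^c(\theta,v)$ be the result of client $k$'s $E$ local gradient steps in round $c$, started at $\theta$ with step sizes $\eta^{(t)}w(v)$. The schedule is deterministic, with $0\le\eta^{(t)}\le\eta$. Define the client's **response** and **sensitivity** by
$$\phi_k^c(\theta,v)=F_k\big(U_k^c(\theta,v)\big),\qquad b_k^c(\theta)=\inf_{0\le v<v'\le1}\frac{|\phi_k^c(\theta,v)-\phi_k^c(\theta,v')|}{v'-v}.$$

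**Example 1.** Suppose the responses are $o_k-bv$, so the losses evolve by $x^{c+1}=o-b\,u(x^c)$. If all offsets $o_k$ are equal, plain fine-tuning is perfectly fair. Yet any strict ranking is reversed in every round, and the discrepancy is $b$ forever. Now let $u_k^*=(k-1)/(K-1)$ and $o=(b+g)u^*$ with $g>0$. Then $x=gu^*$ is a fixed point, and its discrepancy $g$ can be arbitrarily small.

A heuristic explains why the second situation cannot last. Where the losses have density $f$, a small change in one report changes that client's next loss by $bf$ times as much. The population average of $\log(bf)$ is $\log b-h(f)$. Stability should therefore require $h(f)\ge\log b$. Theorem 1 makes this precise.

### 3.1. Algorithm

We let the server average each client's last $m$ ranks, and we let each report carry a small error. For $m=1$ and zero error, this is `GIFAIR-FL-Per`.

> **Algorithm 1: `GIFAIR-FL-Per` with memory $m$.**
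>
> **Data:** participation fraction $\alpha$, initial model $\theta^0$, initial losses $x^0$.
>
> Set $y_k^0=x_k^0+\text{noise}$. Give each client a list of $m$ copies of $u_k(y^0)$.
>
> For $c=0,1,\dots$:
> 1. Draw a uniformly random set $\mathcal S_c$ of $\alpha K$ clients.
> 2. For $k\in\mathcal S_c$, replace the oldest entry of its list by $u_k(y^c)$. Let $v_k^c$ be the mean of the list.
> 3. For $k\in\mathcal S_c$, set $x_k^{c+1}=\phi_k^c(\theta^c,v_k^c)$ and $y_k^{c+1}=x_k^{c+1}+\text{noise}$. Other entries of $x$ and $y$ are unchanged.
> 4. Set $\theta^{c+1}=\frac1{\alpha K}\sum_{k\in\mathcal S_c}U_k^c(\theta^c,v_k^c)$.

Thus $x^c$ holds the true losses of the current personalized models, and $y^c$ holds the reports.

### 3.2. Lower Bounds

**Assumption 1.** Each $F_k$ is $L$-smooth and satisfies $\|\nabla F_k\|\le G$.

Put $\Lambda=(1+2\eta L)^E$. If the losses are convex and $\eta\le1/L$, we may instead take $\Lambda=1$. Put $D=2\eta EG$ and $B=G\Lambda D$.

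**Assumption 2.** The noise terms are i.i.d. and independent of the client sampling. Their density $\rho$ is unimodal, is at most $1/\sigma$, and vanishes outside $[-\sigma,\sigma]$. Almost surely, all reports lie in a fixed interval $I$ of length $M\ge\max\{B,\sigma\}$.

The condition on $M$ can be met by enlarging $I$. The noise level $\sigma>0$ may be as small as we like.

**Lemma 1.** *Under Assumption 1:*

1. *$U_k^c(\cdot,v)$ is $\Lambda$-Lipschitz, and $\|U_k^c(\theta,v)-\theta\|\le D$.*
2. *$|\phi_k^c(\theta,v)-\phi_k^c(\theta',v')|\le G\Lambda\|\theta-\theta'\|+B|v-v'|$.*
3. *If $\eta^{(t)}\equiv\eta$, every difference quotient of $-\phi_k^c(\theta,\cdot)$ equals $2\beta\eta E\|\nabla F_k(\theta)\|^2$ up to a relative error of at most $(1+2\eta L)^{2E}-1$.*

With non-i.i.d. data, the local gradients typically remain nonzero when the global model converges. At a small constant learning rate, so do the sensitivities.

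**Theorem 1.** *Let Assumptions 1 and 2 hold. Let $\varepsilon\in(0,1)$, and let $\mathcal W$ be any fixed window of*
$$W\ge\frac{(m+1)\log(2M/\sigma)}{\alpha\varepsilon}$$
*consecutive rounds. There is a $K_0$, polynomial in $1/\varepsilon$, $1/\alpha$, $m$, $W$, $M/\sigma$ and $\Lambda^W$, such that for $K\ge K_0$, with probability at least $1-e^{-\sqrt K}$,*
$$\Big(\prod_{c\in\mathcal W}\big(\omega(x^c)+15\sigma\big)\Big)^{1/W}\ \ge\ e^{-5\varepsilon}\Big(\prod_{c\in\mathcal W}\prod_{k\in\mathcal S_c}s_k^c(\theta^c)\Big)^{1/(\alpha KW)},$$
*where $s_k^c(\theta)=\max\{b_k^c(\theta)/m,\ \sigma\}$.*

**Remark 1.** Take $m=1$, and let $b$ be the geometric mean of the sensitivities. Up to the errors $\varepsilon$ and $\sigma$, the window averages satisfy
$$\mathrm{Disc}\ge b,\qquad \mathrm{Sd}^2\ge\frac{b^2}{2\pi e},\qquad \mathrm{Gini}\ge\frac{2b}{e^2}.$$
By Lemma 1, for small $\eta EL$ and given gradient norms, $b$ is nearly proportional to $\lambda$. Stronger fairness regularization raises the floor.

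**Remark 2.** The threshold $K_0$ does not depend on the dimension $n$ or on the position of the window. A union bound therefore covers $e^{\sqrt K/2}$ windows at once.

We next compare with plain fine-tuning, which has weight $w(1/2)=1$. Put $a^0=x^0$. Set $a_k^{c+1}=\phi_k^c(\theta^c,1/2)$ for $k\in\mathcal S_c$, and leave the other entries unchanged. Thus $a^c$ lists the losses that clients would have reached from the same global models without rank weighting. A bar denotes the average over $\mathcal W$.

**Corollary 1.** *Suppose that along the run, all difference quotients of all $\phi_k^c(\theta^c,\cdot)$ have absolute value in $[b,\chi b]$. On the event of Theorem 1,*
$$\overline{\mathrm{Disc}(a)}\le\big(1+e^{5\varepsilon}\chi m\big)\big(\overline{\mathrm{Disc}(x)}+15\sigma\big).$$
*If $\alpha=1$, then also*
$$\overline{\mathrm{Sd}(a)}\le\big(1+e^{6\varepsilon}\chi m\sqrt{\pi e/6}\big)\big(\overline{\mathrm{Sd}(x)}+4\sigma\big).$$

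**Remark 3.** The factors involve neither $\lambda$ nor $\eta$. For $m=\chi=1$, rank weighting can at best halve the discrepancy. It can divide the standard deviation by at most $1+\sqrt{\pi e/6}<2.2$.

### 3.3. Discussion and Limitations

Theorem 1 concerns training losses and individual fairness, with many clients selected per round. We have not optimized $K_0$, and the theorem does not cover a few large groups or very small cohorts. Some perturbation is needed because of the fixed points in Example 1.

The results do not limit the fairness of the global model itself. If the learning rate tends to zero, the floor vanishes, but the personalized models then merge with the global one.

## 4. Matching Instances: The Constants Are Optimal

Let $\mathrm{Hub}(t)=t^2/2$ for $t\le1$ and $\mathrm{Hub}(t)=t-1/2$ for $t>1$. Consider the convex robust mean estimation problem
$$F_k(\theta)=o_k+\mathrm{Hub}\big(\|\theta-4\mathbf e_k\|\big),\qquad\theta\in\mathbb R^K,$$
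where $\mathbf e_k$ is the $k$-th basis vector. Take $E=1$, $\eta^{(t)}\equiv1$, $\beta=1/2$ and $\theta^0=0$. Then $L=G=\Lambda=1$.

**Theorem 2.** *Let $\sigma\le1$ and $\alpha K\ge80/\sigma^2$. This instance satisfies the hypothesis of Corollary 1 with $b=\chi=1$. In each case below, the offsets $o$ and initial losses $x^0$ can be chosen so that the conclusion holds almost surely.*

*(a) Let $m=1$, and let $P\ge2$ divide $K$. Then $\mathrm{Disc}(x^c)\le1+5P\sigma$ for all $c$. Once every client has been selected, $\mathrm{Disc}(a^c)\ge2-2/P$.*

*(b) Let $\alpha=1$ and $g>1/m$. For $1\le c\le\sigma^{-1/4}$, up to shifts common to all clients,*
$$x^c=gu^*+O(\sigma^{1/4}),\qquad a^c=(1+g)u^*+O(\sigma)$$
*in the maximum norm. The implied constants depend only on $m$ and $g$.*

*(c) Let $\alpha=1$ and $0<g\le1$. Then $\mathrm{Disc}(x^c)\le g+4\sigma(4/g)^c$ for all $c$.*

**Remark 4.** With $P$ large and $\sigma$ small, part (a) approaches the floor $b$ and the factor two, for all time and any participation fraction. In part (b), a window of length $O(\log(1/\sigma))$ fits inside the horizon. Letting $\sigma\to0$ and then $g\downarrow1/m$ shows that $b/m$ and $m+1$ are optimal for every $m$. Part (c), with $g$ small, shows that the window must have length $\Omega(\log(1/\sigma))$.

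## 5. Conclusion

Ranking clients after local training limits how equal their losses can become. The discrepancy cannot stay below $b$, and for equally sensitive clients rank weighting can at best halve it. Averaging $m$ rankings lowers the floor by exactly a factor of $m$ and costs no communication.

Two questions remain open. For $m=\chi=\alpha=1$, the best factor for the standard deviation lies between $2$ and $1+\sqrt{\pi e/6}$, and we have not determined it. For $m\ge2$, we do not know whether the factor $m+1$ can be sustained for all time.

## Appendix: Detailed Proofs

### A.1. Proof of Lemma 1

Put $\ell=1+2\eta L$. Each local step has size at most $2\eta$, so it is an $\ell$-Lipschitz map and moves its argument by at most $2\eta G$. For convex losses and $\eta\le1/L$, it is nonexpansive. This proves part 1.

Changing $v$ to $v'$ perturbs each of the $E$ steps by at most $2\eta G|v-v'|$. Later steps amplify each perturbation by at most $\Lambda$. Since $F_k$ is $G$-Lipschitz, part 2 follows.

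For part 3, let $\mathbf g=\nabla F_k(\theta)$. We may assume $\mathbf g\ne0$ and $\beta\eta>0$. Let $\theta_t,\theta_t'$ be the local iterates for the step sizes $\gamma=\eta w(v)<\gamma'=\eta w(v')$. By induction, both lie within $(\ell^t-1)\|\mathbf g\|/L$ of $\theta$. Their difference $d_t=\theta_t-\theta_t'$ satisfies
$$d_{t+1}=d_t-\gamma\big(\nabla F_k(\theta_t)-\nabla F_k(\theta'_t)\big)+(\gamma'-\gamma)\nabla F_k(\theta_t').$$
Define $\nu_t$ by $\|d_t-t(\gamma'-\gamma)\mathbf g\|=\nu_t(\gamma'-\gamma)\|\mathbf g\|$. Then $\nu_{t+1}\le\nu_t+(\ell-1)(t+\nu_t)+\ell^t-1$, which gives $t+\nu_t\le t\ell^{t-1}$.

Finally, $F_k(\theta_E)-F_k(\theta'_E)=\langle\bar{\mathbf g},d_E\rangle$ for some $\bar{\mathbf g}$ with $\|\bar{\mathbf g}-\mathbf g\|\le(\ell^E-1)\|\mathbf g\|$. This equals $E(\gamma'-\gamma)\|\mathbf g\|^2$ up to relative error $\ell^{2E}-1$, and $\gamma'-\gamma=2\beta\eta(v'-v)$. ∎

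### A.2. Proof of Theorem 1

Let $c_0$ be the first round of $\mathcal W$. Put
$$N=\alpha KW,\qquad n_0=\Big\lceil\frac{8M^2}{\varepsilon\sigma^2}\Big\rceil,\qquad\tau=\frac M{n_0}\le\sigma,\qquad n_1=\Big\lceil\Big(\frac{8W\Lambda^WM}{\varepsilon\sigma}\Big)^2\Big\rceil.$$
Clients interact through the ranking and through the global model. Parts I and II describe both approximately, using only $e^{o(K)}$ possible descriptions. For a fixed description the clients decouple, and Parts III and IV integrate over each client separately.

**Part I: Replacing ranks by histograms.** Split $I$ into $n_0$ cells of length $\tau$. Let $f_c$ be the histogram density of $y^c$, and let $\Phi_c$ be its distribution function. Then
$$h(f_c)=-\frac1K\sum_{k=1}^K\log f_c(y_k^c).\tag{1}$$

Let $\mathcal G$ be the event that $f_c\le2/\sigma$ for all $c\in\mathcal W$. Condition on all selected sets, and list the entries of $y^c$ in the order in which they were written. Given the earlier ones, each falls in a given cell with probability at most $\tau/\sigma$. The cell count is therefore stochastically dominated by $\mathrm{Bin}(K,\tau/\sigma)$. A binomial variable of mean $\mu$ exceeds $2\mu$ with probability at most $e^{-\mu/3}$, and $\tau/\sigma\ge1/n_0$. Hence
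$$\mathbb P(\mathcal G)\ge1-Wn_0e^{-K/(3n_0)}.\tag{2}$$

Both $u_k(y^c)$ and $\Phi_c(y_k^c)$ lie between the values of $\Phi_c$ at the ends of the cell containing $y_k^c$. So on $\mathcal G$,
$$B\,|u_k(y^c)-\Phi_c(y_k^c)|\le\frac{2M\tau}{\sigma}\le\frac{\varepsilon\sigma}4.\tag{3}$$

**Part II: Covering the global trajectory.** In Parts II–IV, condition on all selected sets and on the state at the start of round $c_0$.

Consider all sequences $(\hat\theta^c)_{c\in\mathcal W}$ such that $\hat\theta^{c_0}=\theta^{c_0}$ and each $\hat\theta^{c+1}$ is an average of $n_1$ points $U_k^c(\hat\theta^c,v)$. Here $k$ ranges over the clients and $v$ over the possible list means, of which there are at most $mK$. There are at most $(mK^2)^{n_1W}$ such sequences.

We claim that every run stays within $\Delta=W\Lambda^WD/\sqrt{n_1}$ of one of them. Given $\hat\theta^c$, the point
$$\frac1{\alpha K}\sum_{k\in\mathcal S_c}U_k^c(\hat\theta^c,v_k^c)$$
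is within $\Lambda\|\hat\theta^c-\theta^c\|$ of $\theta^{c+1}$. Each of its terms is within $D$ of $\hat\theta^c$. An average of $n_1$ independently sampled terms thus approximates it with mean squared error at most $D^2/n_1$. Some choice of $\hat\theta^{c+1}$ therefore satisfies
$$\|\hat\theta^{c+1}-\theta^{c+1}\|\le\Lambda\|\hat\theta^c-\theta^c\|+D/\sqrt{n_1},$$
and the claim follows by induction.

A *code* consists of one such sequence and $W$ histograms bounded by $2/\sigma$. A run *matches* the code if it has those histograms and stays within $\Delta$ of the sequence. Every run in $\mathcal G$ matches a code, and the number of codes is at most
$$\mathcal N=(mK^2)^{n_1W}(K+1)^{n_0W}.$$

For each code and each $c$, choose $\tilde\theta^c$ in the ball of radius $\Delta$ about $\hat\theta^c$ at which $\prod_{k\in\mathcal S_c}s_k^c$ is at least half its supremum over that ball. A matching run satisfies
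$$G\Lambda\|\theta^c-\tilde\theta^c\|\le2G\Lambda\Delta\le\frac{\varepsilon\sigma}4.\tag{4}$$

**Part III: A one-dimensional integral.** Let $\bar\rho(z)=\sup_{|\zeta|\le\varepsilon\sigma/2}\rho(z+\zeta)$. Then $\bar\rho\le1/\sigma$, and unimodality gives $\int\bar\rho\le1+\varepsilon$.

Let $f$ be any density, with distribution function $\Phi$. For all $\theta$, all $z'$ and all $t\in[0,m-1]$,
$$\int\bar\rho\Big(z'-\phi_k^c\big(\theta,\tfrac{t+\Phi(z)}m\big)\Big)f(z)\,dz=\int_0^1\bar\rho\Big(z'-\phi_k^c\big(\theta,\tfrac{t+u}m\big)\Big)du\le\frac{1+\varepsilon}{s_k^c(\theta)}.\tag{5}$$
Indeed, the middle integral is at most $1/\sigma$. If $b_k^c(\theta)>0$, the map $u\mapsto\phi_k^c(\theta,(t+u)/m)$ is monotone with slope at least $b_k^c(\theta)/m$ in absolute value. The integral is then also at most $(1+\varepsilon)m/b_k^c(\theta)$.

**Part IV: Bounding an exponential moment.** Define
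$$Z=\prod_{c\in\mathcal W}\prod_{k\in\mathcal S_c}s_k^c(\theta^c)\,f_c(y_k^c).$$
We show that
$$\mathbb E[Z\mathbf 1_{\mathcal G}]\le2^W\mathcal N(1+\varepsilon)^N(2M/\sigma)^{(m+1)K}.\tag{6}$$

The $N$ reports produced in the window have joint density
$$\prod_{c\in\mathcal W}\prod_{k\in\mathcal S_c}\rho\big(y_k^{c+1}-\phi_k^c(\theta^c,v_k^c)\big),$$
where $\theta^c$ and $v_k^c$ are functions of earlier reports.

Fix a code, so that $f_c$, $\Phi_c$ and $\tilde\theta^c$ are fixed. Suppose client $k$ is selected in rounds $c_1<\dots<c_J$ of the window. Write $z_0=y_k^{c_0}$, and let $z_1,\dots,z_J$ be its new reports. Thus $y_k^{c_j}=z_{j-1}$.

For $j\le m$, bound the density factor of $z_j$ by $1/\sigma$. For $j>m$, Lemma 1, (3) and (4) show that on matching runs this factor is at most
$$R_j=\bar\rho\Big(z_j-\phi_k^{c_j}\Big(\tilde\theta^{c_j},\frac1m\sum_{i=j-m+1}^j\Phi_{c_i}(z_{i-1})\Big)\Big).$$
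Put $\tilde s_j=s_k^{c_j}(\tilde\theta^{c_j})\le M$. On matching runs, $Z$ times the joint density is at most $2^W\prod_k\Psi_k$, where
$$\Psi_k=\sigma^{-\min\{m,J\}}\prod_{j=1}^J\tilde s_jf_{c_j}(z_{j-1})\prod_{j=m+1}^JR_j.$$
Each $\Psi_k$ depends only on client $k$'s reports. We drop the matching restriction and integrate each $\Psi_k$ over $I^J$.

If $J>m$, integrate $z_1,\dots,z_{J-m}$ in this order. When $z_i$ is reached, all factors $R_j$ with $j<i+m$ have been removed. So $z_i$ appears only in $f_{c_{i+1}}(z_i)R_{i+m}$. By (5), its integral is at most $(1+\varepsilon)/\tilde s_{i+m}$, which cancels the factor $\tilde s_{i+m}$.

For any $J\ge1$, the remaining terms are bounded as follows:

- The factors $\tilde s_j/\sigma$ with $j\le\min\{m,J\}$ contribute at most $(M/\sigma)^m$.
- The factor $f_{c_1}(z_0)$ is at most $2/\sigma$.
- The other remaining histogram factors integrate to one.
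- The integral over $z_J$ contributes $M$.

Hence $\int\Psi_k\le(1+\varepsilon)^J(2M/\sigma)^{m+1}$, which also holds for $J=0$. Multiplying over clients and summing over codes gives (6). Its right side is deterministic, so (6) also holds without the conditioning.

**Part V: Bounding the entropy.** By Markov's inequality, outside an event of probability $e^{-\varepsilon N}$, on $\mathcal G$ we have
$$\frac{\log Z}N\le2\varepsilon+\frac{(m+1)\log(2M/\sigma)}{\alpha W}+\frac{\log2+n_1\log(mK^2)+n_0\log(K+1)}{\alpha K}\le4\varepsilon,\tag{7}$$
provided $K\ge K_0$.

We now use Hoeffding's (1963) inequality for sampling without replacement. For a population contained in an interval of length $R$, the mean of a sample of size $r$ falls more than $\varepsilon$ below the population mean with probability at most $e^{-2r\varepsilon^2/R^2}$.

Given the past, $\mathcal S_c$ is uniform, and the numbers $\log f_c(y_k^c)$ lie in $[-\log(K\tau),-\log\tau]$. By (1), outside an event of probability $We^{-2\alpha K\varepsilon^2/\log^2K}$,
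$$\frac1{\alpha K}\sum_{k\in\mathcal S_c}\log f_c(y_k^c)\ge-h(f_c)-\varepsilon\qquad\text{for all }c\in\mathcal W.$$
Combining this with (7) gives the entropy floor
$$\frac1W\sum_{c\in\mathcal W}h(f_c)\ge\frac1N\sum_{c\in\mathcal W}\sum_{k\in\mathcal S_c}\log s_k^c(\theta^c)-5\varepsilon.\tag{8}$$
For a $K_0\ge1+1/\varepsilon$ of the stated form, (7) holds, and the two exceptional probabilities and the one in (2) sum to at most $e^{-\sqrt K}$.

**Part VI: From entropy to spread.** Choose $k$ uniformly, and then choose $Y$ uniformly in the cell of $y_k^c$. Then $Y$ has density $f_c$, and $|Y-x_k^c|\le2\sigma$. The uniform and Gaussian laws maximize entropy for a given supporting interval and a given variance, respectively. Therefore
$$e^{h(f_c)}\le\mathrm{Disc}(x^c)+4\sigma,\qquad e^{h(f_c)}\le\sqrt{2\pi e}\,\big(\mathrm{Sd}(x^c)+2\sigma\big).$$

Let $Y'$ be an independent copy of $Y$. Since $\Phi_c(Y)$ is uniform on $[0,1]$, Jensen's inequality gives
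$$\mathrm{Gini}(x^c)+4\sigma\ge\mathbb E|Y-Y'|=2\int\Phi_c(1-\Phi_c)\ge2\,\mathbb E\,\frac{\Phi_c(Y)(1-\Phi_c(Y))}{f_c(Y)}\ge2e^{h(f_c)-2}.$$
The constants $4$, $2\sqrt{2\pi e}$ and $2e^2$ are all below $15$. Hence $e^{h(f_c)}\le\omega(x^c)+15\sigma$, and (8) proves the theorem. ∎

### A.3. Proof of Corollary 1

Theorem 1 and the inequality of arithmetic and geometric means give
$$b\le e^{5\varepsilon}m\big(\overline{\omega(x)}+15\sigma\big).\tag{9}$$
We have $|a_k^c-x_k^c|\le\chi b/2$, so $\mathrm{Disc}(a^c)\le\mathrm{Disc}(x^c)+\chi b$. With (9), this proves the first claim.

If $\alpha=1$, then $v^c$ is almost surely an average of permutations of $u^*$. The root mean square of $v^c-1/2$ is therefore at most $\sqrt{(K+1)/(12(K-1))}\le e^{\varepsilon}/\sqrt{12}$. Hence $\mathrm{Sd}(a^c)\le\mathrm{Sd}(x^c)+e^\varepsilon\chi b/\sqrt{12}$. Now apply (9) with $\omega+15\sigma\le\sqrt{2\pi e}\,(\mathrm{Sd}+4\sigma)$. ∎

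### A.4. Proof of Theorem 2

**Part I: Computing the response.** We claim that the coordinates of $\theta^c$ always lie in $[0,20/(\alpha K)]$ and sum to at most $4$. If this holds in round $c$, then $\|\theta^c\|^2\le80/(\alpha K)\le\sigma^2$. So $d_k=\|\theta^c-4\mathbf e_k\|$ lies in $[4-\sigma,4+\sigma]\subset[3,5]$.

The local step has length $1/2+v$ and ends at $(1-t_k)\theta^c+4t_k\mathbf e_k$, where $t_k=(1/2+v)/d_k\in[1/10,1/2]$. After averaging, the coordinates are nonnegative and sum to at most $4$. Each is at most $(0.9\cdot20+2)/(\alpha K)$. This proves the claim by induction.

The step ends in the linear region of $\mathrm{Hub}$, so
$$\phi_k^c(\theta^c,v)=3+o_k-v+(d_k-4).$$
Thus $b=\chi=1$. From now on we omit the common shift $3$, also from $x^0$. A new loss then equals $o_k-v_k^c$ up to $\sigma$, and a new report equals it up to $2\sigma$. A new entry of $a$ equals $o_k-1/2$ up to $\sigma$. In particular, the reports stay in a fixed bounded interval.

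**Part II: Proving (a).** Split the clients into equal blocks $j=0,\dots,P-1$. In block $j$, set $o_k=j(2/P+5\sigma)$ and $x_k^0=o_k-j/P$.

As long as block $j$ has used only ranks in $[j/P,(j+1)/P]$, its reports lie in
$$\Big[\frac{j-1}P+5j\sigma-2\sigma,\ \frac jP+5j\sigma+2\sigma\Big].$$
These intervals are disjoint and increase with $j$. So the next ranks of block $j$ again lie in $[j/P,(j+1)/P]$, and the property persists forever. All true losses then lie in $[-1/P-\sigma,\ 1-1/P+5(P-1)\sigma+\sigma]$, which gives the bound on $\mathrm{Disc}(x^c)$. Once all clients have been selected, $\mathrm{Disc}(a^c)\ge\mathrm{Disc}(o)-2\sigma\ge2-2/P$.

**Part III: Proving (c).** For (b) and (c), take $o=(1+g)u^*$ and $x^0=gu^*$. Put $z^c=y^c/g$ and $\delta^c=u(y^c)-u^*$, with $\delta^c=\delta^0$ for $c<0$. Put $\Sigma^c=\delta^c+\dots+\delta^{c-m+1}$ and $\kappa=1/(mg)$. Then
$$z^{c+1}=u^*-\kappa\Sigma^c+\zeta^c,\qquad\|\zeta^c\|_\infty\le2\sigma/g,\qquad\|x^{c+1}-gu^*+\Sigma^c/m\|_\infty\le\sigma.\tag{10}$$

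Clients $j$ and $k$ can be out of order in $z^c$ only if $|u_j^*-u_k^*|\le2\|z^c-u^*\|_\infty$. Hence $\|\delta^c\|_\infty\le2\|z^c-u^*\|_\infty$, and in particular $\|\delta^0\|_\infty\le2\sigma/g$. For $g\le1$, induction with (10) gives $\|\delta^c\|_\infty\le\sigma(4/g)^{c+1}$. The last inequality in (10) now gives (c).

**Part IV: Proving (b).** Here $\kappa<1$. On $\mathbb R^{m+1}$ define the symmetric quadratic form
$$q(t)=(1-\kappa)\sum_it_i^2+\kappa\Big(\sum_it_i\Big)^2.$$
As a function of one coordinate $t_0$, with the others summing to $\Sigma$, it equals $(t_0+\kappa\Sigma)^2$ plus a constant. Put $q_k^c=q(\delta_k^c,\dots,\delta_k^{c-m})$ and $Q_c=\frac1K\sum_kq_k^c$. In this part, the Euclidean inner product on $\mathbb R^K$ is normalized by $1/K$.

By the rearrangement inequality, $u^*+\delta^{c+1}$ is the permutation of $u^*$ closest to $z^{c+1}$. Comparing it with $u^*+\delta^{c-m}$ gives
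$$Q_{c+1}-Q_c=\|\delta^{c+1}+\kappa\Sigma^c\|^2-\|\delta^{c-m}+\kappa\Sigma^c\|^2\le2\langle\zeta^c,\delta^{c+1}-\delta^{c-m}\rangle\le\frac{4\sigma\big(\sqrt{Q_{c+1}}+\sqrt{Q_c}\big)}{g\sqrt{1-\kappa}}.$$
So $\sqrt{Q_c}$ starts at $O(\sigma)$ and grows by $O(\sigma)$ per round. For $c\le\sigma^{-1/4}$, (10) then gives $\|z^{c+1}-u^*\|=O(\sigma^{3/4})$.

It remains to control every client. By Chebyshev's inequality, all but an $O(\sigma^{1/2})$ fraction of clients $j$ satisfy $|z_j^{c+1}-u_j^*|\le\sigma^{1/2}$. Also $1/K\le\sigma$. Counting the entries below $z_k^{c+1}$ shows that, for every $k$, the rank $u_k(y^{c+1})$ is within $O(\sigma^{1/2})$ of the projection of $z_k^{c+1}$ onto $[0,1]$.

Thus $\delta_k^{c+1}$ is within $O(\sigma^{1/2})$ of the projection of $-\kappa\Sigma_k^c$ onto $[-u_k^*,1-u_k^*]$. That projection minimizes $q$ in the new coordinate over this interval, and the interval contains the outgoing coordinate $\delta_k^{c-m}$. Since $\sqrt q$ is a norm,
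$$\sqrt{q_k^{c+1}}\le\sqrt{q_k^c}+O(\sigma^{1/2}).$$
Summing over at most $\sigma^{-1/4}$ rounds gives $\|\delta^c\|_\infty=O(\sigma^{1/4})$. The claim for $x^c$ follows from (10), and the claim for $a^c$ follows from Part I. ∎
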